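\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ent}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gr}{\overline{\nabla}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
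\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title[From mean shift to freezing]{Diffusion maps from mean shift to freezing: the sharp range of the Fokker-Planck limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the diffusion maps dynamics on an $\eps$-graph built from $n$ samples of an $m$-dimensional manifold, when the exponent $\alpha\le1$ depends on $n$ and $n\eps^m\gg\log n$. Let $\kappa_n=|\alpha|(\eps+(n\eps^m)^{-1/2})$. We prove that the Fokker-Planck limit formally derived by Craig, Garc\'ia Trillos and Slep\v cev holds if and only if $\kappa_n\to0$, and then it holds uniformly in the starting point. The dynamics freeze if and only if $\kappa_n\to\infty$. In an intermediate regime we obtain a mean shift flow with saturated speed. We also prove that the direct interpolation between graph mean shift and diffusion converges uniformly in its interpolation parameter.
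\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This paper determines how far diffusion maps can be pushed towards mean shift before their large sample description breaks down. Craig, Garc\'ia Trillos and Slep\v cev \cite{CGS} extended the exponent $\alpha$ of the diffusion maps of \cite{CL} to $(-\infty,1]$ and linked the resulting family to mode seeking in two ways. On a fixed graph, they proved that as $\alpha\to-\infty$ the dynamics become a version of the hill-climbing algorithm of Koontz, Narendra and Fukunaga (KNF) \cite{KNF}. For fixed $\alpha$, they formally derived a Fokker-Planck equation as $n\to\infty$, and this equation tends to the mean shift flow as $\alpha\to-\infty$. They also introduced an upwind mean shift on graphs, interpolated it with a diffusion, and formally arrived at the same equations. They left the convergence of the upwind dynamics as an open problem.

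The two statements about diffusion maps concern the two iterated limits in $n$ and $\alpha$. Neither says which $\alpha$ can be used with a given sample. We answer this with a necessary and sufficient condition, and we prove the convergence of the interpolated dynamics as well. We first recall the objects involved.

\subsection{Dynamics on proximity graphs}

Let $\M\subset\R^d$ be a smooth, compact, connected manifold of dimension $m\ge1$ without boundary. Let $\X$ consist of $n$ i.i.d.\ samples from a smooth, positive, non-constant density $\rho$ on $\M$, and put $V=\log\rho$. The kernel $\eta:[0,\infty)\to[0,\infty)$ is Lipschitz, non-increasing, positive on $[0,1)$ and zero on $[1,\infty)$. We normalize it by $\int_{\R^m}\eta(|v|)\,dv=1$ and set $\sigma^2=\int_{\R^m}v_1^2\eta(|v|)\,dv$ and $\eta_\eps=\eps^{-m}\eta(\cdot/\eps)$. Our only assumption on the bandwidth $\eps=\eps_n$ is
\begin{equation}\label{eq:band}
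\eps\to0,\qquad k/\log n\to\infty,\qquad\text{where }k:=n\eps^m .
\end{equation}

The weights are $w(x,y)=\eta_\eps(|x-y|)$ for $x\ne y$ and $w(x,x)=0$, and the degrees are $\deg(x)=\sum_yw(x,y)$. For $\alpha\le1$ let
\begin{equation}\label{eq:Qrw}
P_\alpha(x,y)=\frac{w(x,y)\deg(y)^{-\alpha}}{\sum_zw(x,z)\deg(z)^{-\alpha}},\qquad
Q^{rw}_\alpha=\frac{2}{\sigma^2(3-2\alpha)\eps^2}\,(P_\alpha-I).
\end{equation}
Up to a fixed constant this is the time scale of \cite[Section 5.1]{CGS}. A data point $x$ is embedded as the probability measure $u^\alpha_{x,t}=\delta_xe^{tQ^{rw}_\alpha}$.

The second family in \cite{CGS} uses a positive density estimator $\hat\rho$. For $\beta\in[0,1]$ it is the rate matrix
\[
Q_\beta=\beta Q^{ms}+(1-\beta)Q^{rw}_1,\qquad
Q^{ms}(x,y)=\frac{2}{\sigma^2n\eps^2}\Big(\frac1{\hat\rho(x)}-\frac1{\hat\rho(y)}\Big)_+w(x,y)\quad(x\neq y).
\]

\subsection{Dynamics at the continuum level}

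Let $f^\beta_{x,t}$ solve the Fokker-Planck equation on $\M$,
\begin{equation}\label{eq:FP}
\partial_tf=(1-\beta)\Delta f-\beta\operatorname{div}(f\nabla V),\qquad f|_{t=0}=\delta_x .
\end{equation}
For $\beta=1$ it is a Dirac mass carried by the mean shift flow $\dot x=\nabla V(x)$. The formal limit of $Q^{rw}_\alpha$ is \eqref{eq:FP} with $\beta=\beta_\alpha:=(2-2\alpha)/(3-2\alpha)$.

The generator of \eqref{eq:FP} is $\LL_\beta=(1-\beta)\Delta+\beta\nabla V\cdot\nabla$, and its semigroup preserves $C^\infty(\M)$. Testing with $e^{(t-s)\LL_\beta}\phi$ gives two standard facts: weakly continuous weak solutions are unique, and $f^\beta_{x,t}$ is jointly weakly continuous in $(\beta,x,t)$. We write $d_W$ for the $1$-Wasserstein distance with Euclidean cost.

\begin{definition}
A family $(u_{x,t})$ \emph{approximates} $(f_{x,t})$ \emph{uniformly}, respectively \emph{on average}, if for every $T>0$
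\[
\max_{x\in\X}\sup_{t\le T}d_W(u_{x,t},f_{x,t})\to0,\qquad\text{respectively}\qquad
\sup_{t\le T}\frac1n\sum_{x\in\X}d_W(u_{x,t},f_{x,t})\to0,
\]
in probability as $n\to\infty$.
\end{definition}

\subsection{Outline}

Section \ref{sec:main} states the results and compares them with the literature. Section \ref{sec:graph} collects properties of the random graph. Section \ref{sec:entropy} uses entropy dissipation to prove a weak form of consistency, and Section \ref{sec:traps} bounds the time spent where that consistency fails. Section \ref{sec:limits} proves the continuum limits. Section \ref{sec:beyond} proves freezing and the converse statements.

\section{The range of the Fokker-Planck limit and implications}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:band}, let $\alpha=\alpha_n\le1$ be any sequence, and put
\[
\lambda_n=|\alpha|\eps,\qquad\theta_n=\frac{|\alpha|}{\sqrt{n\eps^m}},\qquad\kappa_n=\lambda_n+\theta_n .
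\]
\begin{enumerate}
\item[(i)] If $\kappa_n\to0$, then $u^\alpha_{x,t}$ approximates $f^{\beta_\alpha}_{x,t}$ uniformly. Otherwise it does not approximate $f^{\beta_\alpha}_{x,t}$ even on average.
\item[(ii)] If $\kappa_n\to\infty$, then $u^\alpha_{x,t}$ approximates $\delta_x$ uniformly. Otherwise it does not approximate $\delta_x$ even on average.
\item[(iii)] If $\lambda_n\to\lambda\in(0,\infty)$ and $\theta_n\to0$, then $u^\alpha_{x,t}$ approximates $\delta_{\Phi_t(x)}$ uniformly, where $\Phi_t$ is the flow of
\[
\mathbf v_\lambda(x)=\frac1{\sigma^2\lambda}\,
\frac{\int_{T_x\M}v\,\eta(|v|)e^{\lambda\nabla V(x)\cdot v}\,dv}{\int_{T_x\M}\eta(|v|)e^{\lambda\nabla V(x)\cdot v}\,dv}.
\]
\end{enumerate}
\end{theorem}

The interpolated family has no such restriction on its parameter, provided it is given a good density estimator.

\begin{theorem}\label{thm:beta}
Assume \eqref{eq:band}. Let $\hat\rho$, which may depend on the sample, converge to $\rho$ in $C^1(\M)$ in probability. For every sequence $\beta=\beta_n\in[0,1]$, the family $\delta_xe^{tQ_\beta}$ approximates $f^\beta_{x,t}$ uniformly.
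\end{theorem}

\begin{remark}[The two parameters]
Heuristically, \eqref{eq:Qrw} is a reversible walk in a landscape that is a smooth function plus random bumps of width $\eps$, which come from the fluctuations of the degrees. The smooth part changes by about $\lambda_n$ across an edge, and the bumps have height about $\theta_n$. When $n\eps^{m+2}\to0$ the bumps are much steeper than the smooth part, so pointwise consistency is not available. The condition $\theta_n\to0$ also carries no logarithm, so it allows rare bumps of diverging height.
\end{remark}

\begin{remark}[Implications for clustering]
The limits $n\to\infty$ and $\alpha\to-\infty$ do not commute. The widest range of validity is $|\alpha|\ll n^{1/(m+2)}$, attained at $\eps\asymp n^{-1/(m+2)}$. Every bandwidth satisfying \eqref{eq:band} admits exponents that produce mean shift from the weights alone, for instance $\alpha=-(\eps+k^{-1/2})^{-1/2}$. With such a choice, suppose $K$ is a compact subset of the basin of a non-degenerate mode $x^*$, and let $\delta>0$. By (i), for large $T$ we have $\max_{x\in\X\cap K}d_W(u^\alpha_{x,T},\delta_{x^*})\le\delta$ with probability tending to one.
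\end{remark}

\begin{remark}[Earlier work]
Fixed normalizations have been studied at length; see \cite{CL,THJ} for generators and \cite{GS,CG} for spectra, the latter close to the connectivity scale. Cheng and Wu \cite{CW} approximate the heat semigroup in the maximum norm, using a Gaussian kernel, with error $\eps^2+(n\eps^{m+2})^{-1/2}$ up to logarithms. These results do not cover diverging $\alpha$.

At the other endpoint, Arias-Castro, Coda and Qiao \cite{ACQ} analyze the jump to the neighbor of largest degree on unweighted Euclidean graphs. They prove a weak form of consistency when $n\eps^{m+2}\gg\log n$, and recovery of the basins, after a merging step, when $n\eps^{\max(m+4,2m)}\gg\log n$. For upwind dynamics with prescribed potentials in Euclidean space, a graph-to-local limit is proved in \cite{EHS}. There finite graphs enter through a separate approximation at fixed $\eps$.

The mechanism behind (i) is related to the Einstein relation for reversible diffusions in stationary random media \cite{GMP,BX}. That a rough potential lowers the mobility is a classical observation \cite{Zw}.
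\end{remark}

\begin{remark}[Scope]
We give no rates. When $\lambda_n$ is bounded and $\theta_n\to\theta\in(0,\infty)$, we exclude both mean shift and freezing but do not identify a limit. All statements refer to the time scale \eqref{eq:Qrw} and, as in \cite[Section 4]{CGS}, to compactly supported kernels.
\end{remark}

\section{Proximity graphs and their degree fluctuations}\label{sec:graph}

Below, $n$ is large and the constants $c,C>0$ do not depend on $n$. A term $o(1)$ is bounded by a deterministic null sequence, uniformly in the points involved. Balls are Euclidean, and $\gr f(x,y)=f(y)-f(x)$.

\subsection{Cells and blocks}

The first lemma is a form of a construction in \cite{CG}.

\begin{lemma}\label{lem:reg}
With probability tending to one there is a partition $(U_x)_{x\in\X}$ of $\M$ with $U_x\subset B(x,o(\eps))$ and $n\rho(x)\operatorname{vol}(U_x)=1+o(1)$.
\end{lemma}

\begin{proof}
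Fix $\delta>0$. The Voronoi regions of a maximal $\delta\eps$-separated set have diameter at most $2\delta\eps$ and volume at least $c(\delta\eps)^m$. By Chernoff's bound, outside an event of probability $C_\delta ne^{-c_\delta k}\to0$, the number of samples in each region is within a factor $1\pm\delta$ of its mean. Divide each region into parts of equal volume, one for each of its samples. Finally let $\delta\to0$ slowly.
\end{proof}

We call such a sample \emph{regular}. All deterministic estimates below are for regular samples, whose graphs are connected. If $g$ is bounded, is supported in a ball of radius $C\eps$, and changes by $o(1)$ over distances $o(\eps)$, then
\begin{equation}\label{eq:riemann}
\sum_{y\in\X}\frac{g(y)}{n\rho(y)}=\int_\M g+o(\eps^m).
\end{equation}
In particular $\deg(x)=(1+o(1))n\rho(x)$.

A \emph{chart} is a smooth embedding of a cube $[-s,s]^m$ into $\M$, and its \emph{inner part} is the image of $(-s/2,s/2)^m$. \emph{Cells} are the images of the cubes of a grid of mesh $c_0\eps$. We take $c_0$ so small that points of equal or adjacent cells are within distance $\eps/2$. Each cell contains between $ck$ and $Ck$ samples. A \emph{block} $\Box$ of size $N$ is a cube made of $N^m$ cells. We write $\#\Box$ for its number of samples, $\langle f\rangle_\Box$ for the mean over them, and
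\[
\|f\|_{p,\Box}^p=\langle|f|^p\rangle_\Box,\qquad
\|\gr f\|_{p,\Box}^p=\frac1{k\,\#\Box}\sum_{x,y\in\Box,\ |x-y|\le\eps/2}|\gr f(x,y)|^p .
\]

Fix finitely many charts whose inner parts cover $\M$. There are constants $N_0$ and $K_0\ge2$ such that any two points within distance $2\eps$ share a block of size $N_0$, and all such blocks have diameter at most $K_0\eps$.

\begin{lemma}\label{lem:poinc}
For $1\le p\le2$ and a block $\Box$ of size $N$,
\begin{equation}\label{eq:poinc}
\|f-\langle f\rangle_\Box\|_{p,\Box}\le CN\|\gr f\|_{p,\Box}.
\end{equation}
If $N$ is a power of two and $f\neq0$ on a fraction $v\le1/2$ of the samples in $\Box$, then
\begin{equation}\label{eq:FK}
\|f\|_{p,\Box}\le C(1+Nv^{1/m})\|\gr f\|_{p,\Box}.
\end{equation}
\end{lemma}

\begin{proof}
By Jensen's inequality, $\|\gr f\|_{p,\Box}$ controls both the deviation of $f$ from its cell means and the $\ell^p$ average of the differences of adjacent cell means. So \eqref{eq:poinc} follows from the Poincar\'e inequality on $\{1,\dots,N\}^m$. If $f$ vanishes on at least half of the samples, then $|\langle f\rangle_\Box|\le2\|f-\langle f\rangle_\Box\|_{p,\Box}$, and the mean can be dropped from \eqref{eq:poinc}. For \eqref{eq:FK}, apply this on dyadic sub-blocks of size comparable to $1+Nv^{1/m}$, chosen large enough that $f$ vanishes on half of each.
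\end{proof}

\subsection{The fluctuation field}

For $y\in\M$ let
\[
\xi(y)=\frac1{\sqrt k\,\rho(y)}\Big(\sum_{x\in\X}\eta\big(\tfrac{|x-y|}\eps\big)-n\int_\M\eta\big(\tfrac{|x-y|}\eps\big)\rho(x)\,dx\Big).
\]
Since $\int\eta_\eps(|x-y|)\rho(x)\,dx=\rho(y)+O(\eps^2)$, we have
\begin{equation}\label{eq:deg}
\frac{\deg(x)}{n\rho(x)}=1+\frac{\xi(x)}{\sqrt k}+O(\eps^2+k^{-1}).
\end{equation}
We write $\Prob^*,\E^*$ when $\X$ is replaced by a Poisson process of intensity $n\rho$. Identify $T_z\M$ isometrically with $\R^m$ and set $\xi_z(v)=\xi(\exp_z(\eps v))$. Let $B_L$ be the closed ball of radius $L$ in $\R^m$.

Let $G$ be the centered stationary Gaussian field with covariance $\Sigma(v)=\int\eta(|u|)\eta(|u-v|)\,du$. The function $\Sigma$ is continuous and radial. It is non-increasing in $|v|$, being a mixture of volumes of intersections of two balls. By Cauchy--Schwarz, $\Sigma(v)<\Sigma(0)$ for $v\ne0$.

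\begin{lemma}\label{lem:field}
For fixed $L$ and $s$, the quantities $\E^*\exp(s\sup_{B_L}|\xi_z|)$ and $\E^*\|\xi_z\|_{C^{1/2}(B_L)}$ are bounded uniformly in $z$ and $n$. If $z_n\to z$, then under $\Prob^*$ the field $\xi_{z_n}$ converges in law in $C(B_L)$ to $\rho(z)^{-1/2}G$.
\end{lemma}

\begin{proof}
Fixed linear combinations of values of $\xi_z$, and the quotients $(\xi_z(v)-\xi_z(v'))/|v-v'|$, have the form $k^{-1/2}(\sum_\X g-n\int g\rho)$. Here $|g|\le C$ and $g$ is supported in a set of volume $C\eps^m$. The logarithm of the Laplace transform of such a variable is
\[
n\int\big(e^{sg/\sqrt k}-1-sg/\sqrt k\big)\rho=\frac{s^2}{2\eps^m}\int g^2\rho+O_s(k^{-1/2}).
\]
This gives convergence of the finite-dimensional laws. Kolmogorov's criterion gives the H\"older bound and tightness.

Dyadic chaining gives $\sup_{B_L}|\xi_z|\le C\sum_{j\ge1}2^{-j}M_j$, where $M_j$ is the largest modulus of $C2^{jm}$ such variables. By H\"older's inequality the exponential moment is at most $\prod_j(\E^*e^{CsM_j})^{2^{-j}}\le\prod_j(C_s2^{jm})^{2^{-j}}<\infty$.
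\end{proof}

\subsection{Random weights along curves}

Fix $\varrho,K>0$ and let $r=r_n\to0$. Let $\ZZ=\ZZ_n\subset\M$ be a deterministic set that lies in a closed ball of radius $\varrho$ and has at most $K$ points in any ball of radius $r$. For $z\in\ZZ$ let $Y_z\ge0$ be a function of $\X\cap B(z,Kr)$. Define
\[
\Lambda(Y)=\sup_\gamma\frac r{\varrho+|\gamma|}\sum_{z\in\ZZ:\ \dist(z,\gamma)\le r}Y_z ,
\]
where $\gamma$ ranges over rectifiable curves in $\R^d$ and $|\gamma|$ is the length. The next lemma adapts the greedy lattice animal bounds of \cite{CGGK,Mar}.

\begin{lemma}\label{lem:animal}
For large $n$, $\E\Lambda(Y)\le C\max_z(\E^*Y_z^{2d})^{1/(2d)}$, where $C$ depends only on $K$, $\M$ and $\rho$.
\end{lemma}

\begin{proof}
The sample is the Poisson process conditioned to have $n$ points. So its restriction to a set of $\rho$-measure $q\le1/2$ has density at most
\[
\max_j\Prob(\mathrm{Poi}(n(1-q))=j)\big/\Prob(\mathrm{Poi}(n)=n)\le C
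\]
with respect to the Poisson restriction. Split $\M$ into a fixed number of sets of small diameter. Since $\Lambda$ is subadditive, it suffices to bound $\E^*\Lambda(Y)$. By cutting curves into pieces, $\Lambda(Y)$ is at most $r/\varrho$ times the largest sum along a curve of length at most $\varrho$.

Suppose first that $Y_z\in\{0,1\}$ and $\E^*Y_z\le p\le1$. Put $l=\varrho p^{1/d}/r$. We claim that the largest sum has mean at most $Cl$. If $l\le1$, then $\E^*\sum_\ZZ Y_z\le Cl^d\le Cl$.

If $l>1$, mark points on the curve at arclength spacing $r'=\varrho/l\ge r$ and round them to $r'\mathbb Z^d$. The curves that come within $r$ of $\ZZ$ produce at most $e^{Cl}$ sequences. For each sequence, the relevant $z$ lie in $l+1$ balls of radius $Cr'$, which contain at most $Cl/p$ points of $\ZZ$. Let $S$ be the sum of $Y_z$ over these points. Split $\ZZ$ into a bounded number of classes, in each of which the $Y_z$ are independent. H\"older's inequality then gives $\E^*e^S\le e^{Cl}$. Hence $\E^*\max S\le\log\sum\E^*e^S\le Cl$, as claimed.

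Thus $\E^*\Lambda(Y)\le Cp^{1/d}$ for indicators. In general let $y=\max_z(\E^*Y_z^{2d})^{1/(2d)}$. Then
\[
\E^*\Lambda(Y)\le\int_0^\infty\E^*\Lambda(\1_{Y>t})\,dt\le C\int_0^\infty\min(1,y^2/t^2)\,dt=2Cy.\qedhere
\]
\end{proof}

When $\Lambda$ is small, a first passage construction flattens test functions on the marked balls.

\begin{lemma}\label{lem:flat}
Suppose $Y_z\in\{0,1\}$, and let $\phi:\R^d\to\R$ be bounded and $1$-Lipschitz. There is a smooth $\tilde\phi$, constant on each ball $B(z,r/2)$ with $Y_z=1$, such that
\[
|\nabla\tilde\phi|\le1,\qquad|D^2\tilde\phi|\le C/r,\qquad|\tilde\phi-\phi|\le2\Lambda(Y)(\varrho+\osc\phi)+r .
\]
\end{lemma}

\begin{proof}
Let a step from $y$ to $y'$ be free if both points lie in one ball $B(z,r)$ with $Y_z=1$, and let it cost $|y-y'|$ otherwise. Let $\phi_1(x)$ be the infimum of $\phi(y_0)$ plus the total cost, over all finite chains from some $y_0$ to $x$. Then $\phi_1$ is $1$-Lipschitz, it is constant on the marked balls, and $\inf\phi\le\phi_1\le\phi$.

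We claim $\phi-\phi_1\le2\Lambda(\varrho+\osc\phi)$, where $\Lambda=\Lambda(Y)$. We may assume $2\Lambda\le1$. By taking shortcuts, we need only consider chains that use each ball for at most one free step. If $\gamma$ is the polygon of such a chain, its cost is at least $|\gamma|-2\Lambda(\varrho+|\gamma|)$. On the other hand
\[
\phi(x)-\phi(y_0)\le\min(|\gamma|,\osc\phi)\le(1-2\Lambda)|\gamma|+2\Lambda\osc\phi .
\]
This proves the claim. Now mollify $\phi_1$ at scale $r/2$.
\end{proof}

\section{Entropy estimates for reweighed dynamics on graphs}\label{sec:entropy}

\subsection{Reversible structure}\label{sec:rev}

For $a\ge0$ and $\omega:\X\to(0,\infty)$ put $A=1+2a$, $R=2/(\sigma^2A\eps^2)$, and
\[
b(x,y)=\frac{w(x,y)}{n^2\rho(x)\rho(y)}e^{a(V(x)+V(y))}\omega(x)\omega(y),\qquad\pi(x)=\sum_yb(x,y).
\]
Let $P(x,y)=b(x,y)/\pi(x)$ and $Q=R(P-I)$. In this section we assume
\begin{equation}\label{eq:standing}
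A\eps\le C,\qquad\max|\log\omega|=o(A).
\end{equation}

Except in Section \ref{sec:beta} we take $a=1-\alpha$ and $\omega=(\deg/(n\rho))^{-\alpha}$. Then $Q=Q_\alpha^{rw}$, and the second condition in \eqref{eq:standing} is automatic. If $\alpha\le0$ and $A\eps\le C$, then \eqref{eq:deg} gives
\begin{equation}\label{eq:omega}
\log\omega(x)=\theta_n\big((1+o(1))\xi(x)+o(1)\big)+o(1).
\end{equation}

Let $W(x)\ge1$ be the maximum of $\omega(y)^2$ and $\omega(y)^{-2}$ over samples $y$ with $|x-y|\le K_0\eps$, and let $\overline W=\max W$. Then
\begin{equation}\label{eq:bounds}
\frac c{W(x)}\le\frac{n\pi(x)}{e^{2aV(x)}}\le CW(x),\qquad P(x,y)\le\frac{CW(x)}k,\qquad b(x,y)\ge\frac{c\,e^{2aV(x)}}{nkW(x)},
\end{equation}
the last bound for $0<|x-y|\le\eps/2$. For a probability measure $\mu=h\pi$ on $\X$ define the non-negative quantities
\[
\HH(\mu)=\sum_x\mu\log\big(\pi(\X)h\big),\qquad\Ent(\mu)=\sum_x\mu\log(n\mu),\qquad\D(\mu)=\frac R2\sum_{x,y}b\,\gr h\,\gr\log h .
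\]
We will use the inequality $4|\gr\sqrt h|^2\le\gr h\,\gr\log h$. By \eqref{eq:bounds},
\[
\HH(\mu)=\Ent(\mu)-2a\int V\,d\mu+\log\pi(\X)+O(1)+o(A)\le\Ent(\mu)+CA .
\]
A \emph{solution} is a curve $\mu_t=\mu_0e^{tQ}$. It is positive for $t>0$, and $\frac d{dt}\HH(\mu_t)=-\D(\mu_t)$. So if $A\to\infty$,
\begin{equation}\label{eq:budget}
\frac1A\int_s^t\D(\mu_\tau)\,d\tau\le\int V\,d(\mu_t-\mu_s)+\frac{\Ent(\mu_s)}A+o(1).
\end{equation}

The next estimates are familiar from the gradient flow structure of reversible chains \cite{Maas}. The logarithmic mean is at most the arithmetic mean, so Cauchy--Schwarz gives, for symmetric $\chi\ge0$,
\begin{equation}\label{eq:CS}
\Big(\frac R2\sum_{x,y}\chi\, b\,|\gr h|\Big)^2\le\D(\mu)\,\frac R2\sum_{x,y}\mu(x)P(x,y)\chi(x,y)^2 .
\end{equation}
Since $\int Q\phi\,d\mu=-\frac R2\sum b\,\gr\phi\,\gr h$, it follows that
\begin{equation}\label{eq:speed}
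\Big|\int Q\phi\,d\mu\Big|^2\le\frac{\D(\mu)}A\int\Gamma(\phi)\,d\mu,\qquad
\Gamma(\phi)(x):=\frac1{\sigma^2\eps^2}\sum_yP(x,y)|\gr\phi(x,y)|^2 .
\end{equation}
Note that $\Gamma(\phi)\le\sigma^{-2}$ when $\phi$ is $1$-Lipschitz.

\subsection{Smoothing of point masses}

The following is an entropic version of Nash's argument \cite{Nash}.

\begin{lemma}\label{lem:smooth}
Let $(\mu_t)_{0<t\le T}$ be a smooth curve of positive probability measures with $\mu_t(x)\le C\overline W/k$ and $\frac d{dt}\HH(\mu_t)\le-\frac12\D(\mu_t)+CA$. Then for $0<s\le t\le T$,
\begin{gather}
\Ent(\mu_s)\le C\log\big(2\overline W(A+\D(\mu_s))\big),\label{eq:logsob}\\
\HH(\mu_s)+\int_s^T\D(\mu_\tau)\,d\tau\le CA\log\frac{2T}s,\qquad
\int_s^t\sqrt{\D(\mu_\tau)/A}\,d\tau\le C(t-s)^{1/3}.\label{eq:apriori}
\end{gather}
\end{lemma}

\begin{proof}
Write $\mu=\mu_s=h\pi$. We claim that, for a large constant $C_1$ and all $\tau\ge1$,
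\begin{equation}\label{eq:tail}
\mu(S_\tau)\le C\overline W^2A(A+\D(\mu))\tau^{-2/m},\qquad S_\tau:=\{x:n\mu(x)>C_1\overline W^2\tau\}.
\end{equation}
If $\tau\ge\eps^{-m}$ the set is empty. If $\tau$ is at most a large multiple of $A^m$, the right side exceeds one.

In the remaining range, cover $\M$ with bounded overlap by blocks of size $N\asymp\tau^{-1/m}/\eps$. Each has at least $cn/\tau$ samples and diameter at most $C/A$. So $\pi$ varies on it by a factor of at most $C\overline W^2$, and $\langle\sqrt h\rangle_\Box^2\le\langle h\rangle_\Box\le C\tau/(n\min_\Box\pi)$. Hence $\sqrt h\ge2\langle\sqrt h\rangle_\Box$ on $S_\tau\cap\Box$. By \eqref{eq:poinc} and \eqref{eq:bounds},
\[
\mu(S_\tau\cap\Box)\le4\sum_{x\in\Box}\big(\sqrt h-\langle\sqrt h\rangle_\Box\big)^2\pi\le C\overline W^2N^2\sum_{x,y\in\Box}b\,|\gr\sqrt h|^2 .
\]
Summing over the blocks and using $N^2/R\le CA\tau^{-2/m}$ proves \eqref{eq:tail}. Integrating it against $d\tau/\tau$, together with $\mu(S_\tau)\le1$, gives \eqref{eq:logsob}.

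It follows that $\HH\le C_2A+C_2\log(A+\D)$ along the curve. Therefore $\HH'\le-\frac14e^{\HH/C_2-A}$ whenever $\HH\ge C_3A$, for a large $C_3$. If $\HH(\mu_s)>C_3A$, then $\HH>C_3A$ on all of $(0,s]$, and there $(e^{A-\HH/C_2})'\ge1/(4C_2)$. Thus $\HH(\mu_s)\le C_2A+C_2\log(4C_2/s)$ in this case. Integrating the differential inequality for $\HH$ completes the first bound in \eqref{eq:apriori}. Applied on dyadic time intervals, that bound gives $\int_0^T(\D/A)^{3/4}\le C$. The second bound follows by H\"older's inequality.
\end{proof}

The lemma applies to the solution $\mu_t=u^\alpha_{x,t}P$, by \eqref{eq:bounds}. With \eqref{eq:speed} we get, uniformly in $x$,
\begin{equation}\label{eq:equi}
d_W(\mu_t,u^\alpha_{x,t})\le\eps,\qquad d_W(\mu_s,\mu_t)\le C|t-s|^{1/3}\qquad(0\le s,t\le T).
\end{equation}

\subsection{Weak consistency}

For $\phi\in C^\infty(\M)$ put
\[
\overline\LL\phi(y)=R\int_\M\eta_\eps(|y-y'|)e^{a\gr V(y,y')}\gr\phi(y,y')\,dy',\qquad
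\widetilde\LL\phi(x)=\frac1{\pi(x)}\int_{U_x}e^{2aV}\,\overline\LL\phi .
\]

\begin{lemma}\label{lem:cons}
Let $\K$ be a compact neighborhood of the support of $\nabla\phi$, and let $e(\mu)=\int_\K(W^4-1)\,d\mu$. With constants depending on $\phi$,
\[
\Big|\int(Q\phi-\widetilde\LL\phi)\,d\mu\Big|^2\le C\big(e(\mu)+o(1)\big)\frac{\D(\mu)}A .
\]
If $A\eps\to0$, then also $\int|\widetilde\LL\phi-\LL_{2a/A}\phi|\,d\mu\le Ce(\mu)+o(1)$.
\end{lemma}

\begin{proof}
Let $j(y,y')=\eta_\eps(|y-y'|)e^{a(V(y)+V(y'))}\gr\phi(y,y')$. Consider the antisymmetric fluxes $J=b\,\gr\phi$ and $\overline J(x,y)=\int_{U_x}\int_{U_y}j$. We have $\pi Q\phi=R\sum_yJ$ and $\pi\widetilde\LL\phi=R\sum_y\overline J$, so
\[
\int(Q\phi-\widetilde\LL\phi)\,d\mu=-\frac R2\sum_{x,y}(J-\overline J)\,\gr h .
\]
Every pair that contributes lies in a block $\Box\subset\K$ of size $N_0$. Let $W_\Box$ be the minimum of $W$ on this block. By the choice of $K_0$ it still dominates $\omega^{\pm2}$ there.

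Near $\Box\times\Box$ the function $j$ is bounded by $C\eps^{1-m}e^{2aV(x)}$ and has Lipschitz constant $C\eps^{-m}e^{2aV(x)}$, for any $x\in\Box$. Lemma \ref{lem:reg} therefore gives
\[
|J-\overline J|\le C\eps\,\frac{e^{2aV(x)}}{nk}\,\big(W_\Box-1+o(1)\big).
\]
By \eqref{eq:poinc} with $p=1$, and the lower bound on $b$ with $W_\Box$ in place of $W(x)$,
\[
\sum_{x,y\in\Box}|J-\overline J|\,|\gr h|\le C\eps\big(W_\Box^2-1+o(1)\big)\sum_{x,y\in\Box}b\,|\gr h| .
\]
Sum over the blocks, which have bounded overlap. Then apply \eqref{eq:CS} with $\chi=\eps\big(\min(W(x),W(y))^2-1+o(1)\big)\1_{\K\times\K}$. As $R\eps^2=C/A$, this proves the first claim.

Taylor expansion in normal coordinates gives
\begin{equation}\label{eq:taylor}
\int\eta_\eps\gr\phi\,dy'=\tfrac12\sigma^2\eps^2\Delta\phi+O(\eps^3),\qquad
\int\eta_\eps\gr V\,\gr\phi\,dy'=\sigma^2\eps^2\nabla V\cdot\nabla\phi+O(\eps^3).
\end{equation}
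Since $e^{a\gr V}=1+a\gr V+O(A^2\eps^2)$, we get $\overline\LL\phi=\LL_{2a/A}\phi+O(A\eps)$. If $A\eps\to0$, then by \eqref{eq:riemann} the ratio $\pi(x)^{-1}\int_{U_x}e^{2aV}$ lies between $(1-o(1))/W(x)$ and $(1+o(1))W(x)$. This proves the second claim.
\end{proof}

\section{The time spent in traps}\label{sec:traps}

The condition $\theta_n\to0$ does not keep $\overline W$ bounded. To control the term $e(\mu)$ we must show that the dynamics do not linger where $W$ is large. Let $\OO=\{\nabla V\ne0\}$.

\begin{proposition}\label{prop:occ}
Let $Q=Q^{rw}_\alpha$ with $A\to\infty$ and $\kappa_n$ bounded. Let $\K\subset\OO$ be compact and $T>0$. There are random variables $\Xi_n$, bounded in probability, such that for regular samples every solution satisfies
\[
\int_0^T\!\!\int_\K(W^4-1)\,d\mu_t\,dt\le\Xi_n\Big(1+\frac{\HH(\mu_0)}A\Big).
\]
If $\theta_n\to0$, then $\Xi_n\to0$ in probability.
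\end{proposition}

\begin{proof}
By a finite covering, assume that $\K$ lies in the inner part of a chart whose first coordinate is $V$ minus a constant. On each cell set
\[
\widehat W=\exp\big(\iota_n+4\theta_n\sup|\xi|\big),\qquad F=\widehat W^4-1,
\]
with the supremum taken over the $K_0\eps$-neighborhood of the cell. By \eqref{eq:omega} we can choose deterministic $\iota_n\downarrow0$ so that $W\le\widehat W$. By Lemma \ref{lem:field}, every $\Prob^*$-moment of $\widehat W$ is bounded. If $\theta_n\to0$, every moment of $F$ tends to zero.

Tile the chart by blocks of size $N\asymp1/(A\eps)$, a power of two. We take $N$ large enough that the concentric block $2\Box$ of size $2N$ contains the $\eps$-neighborhood of $\Box$ in $\M$. Let $q=3(m+1)$. Let $Z(\Box)$ and $Y(\Box)$ be the $\ell^q$ averages of $\widehat W$ and $F$ over the cells of $2\Box$.

\smallskip
\emph{Step 1: one block.} Fix a tile $\Box$ that meets $\K$. Let $\Box_j$ be the translate of $2\Box$ by $jN$ cells in the direction of increasing $V$. It fits in the chart for $0\le j\le J$, where $J\asymp A$. Write $Z_j$ for the $\ell^q$ average of $\widehat W$ over its cells, and $Y=Y(\Box)$. With $z$ the center of $\Box$, let
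\[
\EE(f)=\frac{n\,e^{-2aV(z)}}{kN^m}\Big(\sum_xf^2\pi+\frac R2\sum_{x,y}b\,|\gr f|^2\Big).
\]
On $\Box_j$ we have $e^{2a(V-V(z))}\ge ce^{c_1j}$ for a constant $c_1>0$. Also $R\asymp AN^2$. So \eqref{eq:bounds} and H\"older's inequality give
\begin{equation}\label{eq:tube}
N^2\|\gr f\|_{3/2,\Box_j}^2\le\frac{Ce^{-c_1j}}A\|\widehat W\1_{f\ne0}\|_{3,\Box_j}\EE(f),\qquad
\langle f\rangle_{\Box_J}^2\le Ce^{-c_1J}Z_J\,\EE(f).
\end{equation}
For the first bound, note that each pair with $\gr f\neq0$ has an endpoint where $f\ne0$, and that each point has at most $Ck$ neighbors.

Put $\overline Z=\sum_{j\le J}e^{-c_1j/2}Z_j\ge Z_0\ge1$, and let $g=(I-Q)^{-1}(F\1_\Box)\ge0$. We claim that
\begin{equation}\label{eq:green}
\max g\le C\,\overline Z^3\,Y/A .
\end{equation}
We use Stampacchia's truncation method \cite{St}. Norms with no block indicated are taken on $\Box_0$. For $s\ge0$ let $f_s=(g-s)_+$. Testing the equation for $g$ with $f_s$ gives
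\begin{equation}\label{eq:test}
\EE(f_s)\le C\|F\widehat W\1_{g>s}\|_3\,\|f_s\|_{3/2}.
\end{equation}

Consecutive blocks $\Box_j$ share half of their cells. Comparing their means by \eqref{eq:poinc}, and using \eqref{eq:tube} and $e^{-c_1J/2}\le C/A$, we obtain
\[
\|g\|_{3/2}\le C\sum_{j\le J}N\|\gr g\|_{3/2,\Box_j}+\langle g\rangle_{\Box_J}\le C\big(\overline Z\,\EE(g)/A\big)^{1/2}.
\]
With \eqref{eq:test} at $s=0$ this yields $s_0:=2\langle g\rangle_{\Box_0}\le C\overline Z^2Y/A$.

Let $v(s)$ be the fraction of the samples in $\Box_0$ where $g>s$, and let $\varphi(s)=\langle f_s\rangle_{\Box_0}$. Then $\varphi'=-v$ almost everywhere. For $s\ge s_0$ we have $v\le1/2$. So \eqref{eq:FK}, \eqref{eq:tube}, \eqref{eq:test} and H\"older's inequality give
\begin{equation}\label{eq:level}
\begin{aligned}
\varphi(s)\le v^{1/3}\|f_s\|_{3/2}
&\le\frac CA\,v^{1/3}(N^{-1}+v^{1/m})^2\|\widehat W\1_{g>s}\|_3\|F\widehat W\1_{g>s}\|_3\\
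&\le\frac CA\,Z_0^2\,Y\,(N^{-1}+v^{1/m})^2\,v^{1-3/q}.
\end{aligned}
\end{equation}

It remains to remove the term $N^{-1}$. Unless $g=0$, its maximum is attained at some $x^*\in\Box$, where
\[
R\sum_yP(x^*,y)\big(g(x^*)-g(y)\big)\le F(x^*).
\]
Hence $P(x^*,\{g>s\})\ge1/2$ for $s<s_1:=g(x^*)-2F(x^*)/R$. Since $\widehat W$ and $F$ are constant on cells and $q\ge m$, we have $\widehat W(x^*)\le CNZ_0$ and $F(x^*)\le CNY$. The bound on $P$ in \eqref{eq:bounds} now gives $v(s)\ge c/(Z_0N^{m+1})$ for $s<s_1$.

On $[s_0,s_1)$, then, \eqref{eq:level} becomes
\[
\varphi\le H\,v^{1+1/(m+1)},\qquad H=CZ_0^3Y/A .
\]
If this interval is non-empty, then $\varphi(s_0)\le H$, and on it $(\varphi^{1/(m+2)})'\le-H^{-(m+1)/(m+2)}/(m+2)$. Thus $s_1-s_0\le(m+2)H$. Finally $F(x^*)/R\le CY/A$, and \eqref{eq:green} follows.

\smallskip
\emph{Step 2: the length of a trajectory.} Let $X_t$ be the Markov chain with generator $Q$. For a path $\zeta$ on $[0,T]$, let $\NN(\zeta)$ be the largest number of time intervals with disjoint interiors over each of which its increment has norm at least $1/A$. We claim that
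\begin{equation}\label{eq:cross}
\mathbf E_{\mu_0}\NN(X)\le\HH(\mu_0)+CA,
\end{equation}
where $\mathbf E$ denotes expectation over the chain for a fixed sample. By the entropy inequality it suffices to show $\mathbf Ee^{\NN(X)}\le e^{CA}$ for the stationary chain.

We use the decomposition of Lyons and Zheng \cite{LZ}. Let $M_t=X_t-X_0-\int_0^t(Q\,\mathrm{id})(X_s)\,ds$, and let $\widehat M$ be the same functional of the time-reversed chain. By reversibility these two martingales have the same law. For $s<t$ that are not jump times,
\[
2(X_t-X_s)=(M_t-M_s)-(\widehat M_{T-s}-\widehat M_{T-t}).
\]
So $\NN(X)\le\NN(M)+\NN(\widehat M)$, and $\mathbf Ee^{\NN(X)}\le\mathbf Ee^{2\NN(M)}$.

Let $\tau_0=0$, and let $\tau_{i+1}$ be the first time after $\tau_i$ at which $|M_t-M_{\tau_i}|\ge1/(2A)$. Then $\NN(M)\le\#\{i\ge1:\tau_i\le T\}$. By Doob's inequality, given the past, $\tau_{i+1}-\tau_i\le t$ has probability at most $4A^2R\eps^2t=CAt$. So the conditional mean of $e^{-C'A(\tau_{i+1}-\tau_i)}$ is at most $e^{-3}$ for a large $C'$. The event $\tau_i\le T$ therefore has probability at most $e^{C'AT-3i}$, which proves \eqref{eq:cross}.

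Let $\gamma$ be the polygon that starts at $X_0$ and gains a vertex each time $X$ is at distance at least $1/A$ from the previous vertex. The trajectory stays within $1/A$ of $\gamma$. Since $\eps\le C/A$, \eqref{eq:cross} gives $\mathbf E_{\mu_0}|\gamma|\le C(1+\HH(\mu_0)/A)$.

\smallskip
\emph{Step 3: summation.} By the strong Markov property and \eqref{eq:green},
\[
\int_0^T\!\!\int_\K(W^4-1)\,d\mu_t\,dt\le\frac{Ce^T}A\,\mathbf E_{\mu_0}\sum_{\Box\text{ visited}}\overline Z(\Box)^3\,Y(\Box),
\]
where the sum is over the tiles that meet $\K$ and are visited by time $T$. Define $\Lambda$ using the centers of the tiles, $r=C/A$ and $\varrho=\diam\M$.

The $j$-th translates of the visited tiles lie within $C(1+j)/A$ of $\gamma$. They therefore lie within $r$ of the union of $C(1+j)^d$ translates of $\gamma$. As $\overline Z^6\le C\sum_je^{-c_1j/2}Z_j^6$, we get
\[
\frac1A\sum_{\Box\text{ visited}}\overline Z(\Box)^6\le C(1+|\gamma|)\Lambda(Z^6),\qquad
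\frac1A\sum_{\Box\text{ visited}}Y(\Box)^2\le C(1+|\gamma|)\Lambda(Y^2).
\]
By Cauchy--Schwarz we may take $\Xi_n=C\Lambda(Z^6)^{1/2}\Lambda(Y^2)^{1/2}$. Its stated properties follow from Lemma \ref{lem:animal}, Jensen's inequality, and the moment bounds on $\widehat W$ and $F$.
\end{proof}

\section{Continuum limits of the graph dynamics}\label{sec:limits}

\subsection{Continuum limits via reweighing}\label{sec:conv}

\begin{proof}[Proof of convergence in Theorem \ref{thm:main}(i) and (iii)]
Here $\theta_n\to0$ and $a\eps\to\lambda\in[0,\infty)$. Set $\mathbf v_0=\nabla V$. It suffices to prove almost sure convergence along a subsequence of any given subsequence. So we may assume that $A$ converges in $[1,\infty]$ and that almost surely the sample is eventually regular. If $A\to\infty$, we may also assume that $\Xi_n\to0$ almost surely for each set in a compact exhaustion of $\OO$.

Fix such a realization. Take arbitrary $x_n\in\X$ and put $\mu^n_t=u^\alpha_{x_n,t}P$. By \eqref{eq:equi}, along a further subsequence $x_n\to x$ and $\mu^n_t\to\mu_t$ uniformly on $[0,T]$, where $\mu$ is continuous and $\mu_0=\delta_x$. Since the claimed limits are continuous in their parameters, it remains to identify $\mu$. Recall from \eqref{eq:apriori} that $\HH(\mu_s^n)+\int_s^T\D(\mu^n_t)\,dt\le C_sA$ for each $s>0$.

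If $A$ is bounded, then $\overline W\to1$. Lemma \ref{lem:cons} shows that $\mu$ solves \eqref{eq:FP} weakly with $\beta=\lim\beta_\alpha$, and we are done.

Suppose $A\to\infty$. Let $\phi\in C_c^\infty(\OO)$, and take $\K\subset\OO$ as in Lemma \ref{lem:cons}. Proposition \ref{prop:occ}, applied from time $s$, gives $\int_s^Te(\mu_t^n)\,dt\to0$. We deduce that
\[
\int_s^T\Big|\int(Q\phi-\mathbf v_\lambda\cdot\nabla\phi)\,d\mu^n_t\Big|\,dt\to0 .
\]
For $\lambda=0$ this is Lemma \ref{lem:cons}. For $\lambda>0$, we have $R\eps\to1/(\sigma^2\lambda)$, and $P(x,\cdot)$ is within a factor $W(x)$ of the kernel obtained with $\omega\equiv1$. So \eqref{eq:riemann} gives $|Q\phi-\mathbf v_\lambda\cdot\nabla\phi|\le C(W-1)\1_\K+o(1)$, which suffices.

Thus $\mu$ solves the continuity equation with velocity $\mathbf v_\lambda$ in $\OO$. This field is smooth and vanishes outside $\OO$, so its flow $\Phi_t$ preserves $\OO$. Testing with $\phi\circ\Phi_{t-s}$ gives $\int\phi\,d\mu_t=\phi(\Phi_t(x))$ for all $\phi\in C_c^\infty(\OO)$. If $x\in\OO$, then $\mu_t=\delta_{\Phi_t(x)}$.

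If $x\notin\OO$, then every $\mu_t$ is carried by the critical set of $V$. Since $\Gamma(V)\le C|\nabla V|^2+o(1)$, \eqref{eq:speed} shows that $\int V\,d\mu_t$ is constant. Given $s>0$, choose $s_n\in[s/2,s]$ with $\D(\mu^n_{s_n})\le C_sA$. Then $\Ent(\mu^n_{s_n})=o(A)$ by \eqref{eq:logsob}, so $\int_s^T\D(\mu^n_t)\,dt=o(A)$ by \eqref{eq:budget}. By \eqref{eq:speed}, $\mu_t$ is constant on $[s,T]$. Letting $s\to0$ gives $\mu_t=\delta_x=\delta_{\Phi_t(x)}$.
\end{proof}

\subsection{Continuum limits via interpolation}\label{sec:beta}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
We may assume that the sample is regular and that $\|\hat\rho-\rho\|_{C^1}=o(1)$. By \eqref{eq:riemann}, $P_1(x,y)=(1+o(1))w(x,y)/(n\rho(y))$, and $\sum_yP_1\gr\phi=o(\eps)$ for smooth $\phi$. Off the diagonal,
\begin{equation}\label{eq:ms}
Q^{ms}=\frac2{\sigma^2\eps^2}\,P_1\cdot\big((\gr V)_++o(\eps)\big).
\end{equation}
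Passing to subsequences, we may assume that either $1-\beta=O(\eps)$ or $(1-\beta)/\eps\to\infty$.

In the first case $(1-\beta)Q_1^{rw}\phi=o(1)$. Also
\[
Q^{ms}\phi=\frac2{\sigma^2}\int\eta(|v|)(\nabla V\cdot v)_+\nabla\phi\cdot v\,dv+o(1)=\LL_1\phi+o(1).
\]
Both estimates are uniform for $\phi$ in bounded subsets of $C^2$. Duhamel's formula gives the result.

In the second case use Section \ref{sec:rev} with $A=1/(1-\beta)$, $2a=\beta A$ and $\omega=n\rho/\deg$. Then $A\eps\to0$ and $\overline W\to1$. The kernel $P$ is the row normalization of $P_1e^{a\gr V}$, whose row sums are $1+o(A\eps)$. By \eqref{eq:ms}, off the diagonal,
\[
Q_\beta=RP_1\cdot\big(1+2a(\gr V)_++o(A\eps)\big)=Q\cdot\big(1+a|\gr V|+o(A\eps)\big).
\]
Since $RA\eps^2=2/\sigma^2$, we have $|(Q_\beta-Q)\phi|\le C\operatorname{Lip}\phi$. For smooth $\phi$ we even have $(Q_\beta-Q)\phi=o(1)$, by \eqref{eq:riemann} and because $|\nabla V\cdot v|\,\nabla\phi\cdot v$ is odd in $v$.

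Let $\mu_t=h\pi$ evolve under $Q_\beta$, starting from the law of the first jump out of $x$. From $\partial_t\mu_t(y)\le CR/k-R\mu_t(y)/2$ we get $\mu_t(y)\le C/k$. Using $h(x)|\gr\log h|\le|\gr h|+\gr h\,\gr\log h$ and \eqref{eq:CS} with $\chi=1$,
\[
\frac d{dt}\HH(\mu_t)=-\D+\int(Q_\beta-Q)\log h\,d\mu_t\le-\D+CA\eps\big(\sqrt{R\D}+\D\big)\le-\tfrac12\D+CA .
\]
So Lemma \ref{lem:smooth} applies, and by \eqref{eq:speed} the curves $\mu$ are equicontinuous. By Lemma \ref{lem:cons}, every subsequential limit solves \eqref{eq:FP} with the limiting $x$ and $\beta$. Finally, $\delta_xe^{tQ_\beta}$ is obtained from $\mu$ by an independent exponential delay of mean $O(1/R)\to0$, so it has the same limits.
\end{proof}

\section{Slowdown and freezing}\label{sec:beyond}

We return to $Q=Q^{rw}_\alpha$.

\subsection{Freezing}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\emph{Sufficiency.} Counting jumps gives $d_W(u^\alpha_{x,t},\delta_x)\le R\eps t=Ct/(A\eps)$. This settles the case $A\eps\to\infty$. Passing to subsequences, we may therefore assume $A\eps\le C$ and $\theta_n\to\infty$.

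Fix $\delta\in(0,1)$. For $\tau\ge0$, let $\mathcal C_\tau$ be the set of $g\in C(B_4)$ for which there exist $v,v'\in B_3$ with
\[
|v-v'|\ge\delta,\qquad g(v')\ge\max_{v+B_{1/4}}g-\tau,\qquad g(v)\ge\max_{v'+B_{1/4}}g-\tau .
\]
By compactness these sets are closed and decrease to $\mathcal C_0$ as $\tau\downarrow0$. A function in $\mathcal C_0$ has two local maxima of equal height. It therefore attains its maximum twice on some union of two closed balls with rational centers and radii.

A continuous Gaussian process on a compact metric space, whose increments between distinct points have non-zero variance, almost surely has a unique maximizer \cite[Lemma 2.6]{KP}. Hence $G\notin\mathcal C_0$ almost surely.

Let $\ZZ$ be a maximal $\eps$-separated subset of $\M$. Call $z\in\ZZ$ \emph{good} if $\xi_z\notin\mathcal C_\tau$ and $\|\xi_z\|_{C^{1/2}(B_4)}\le K$, and let $Y_z$ indicate that $z$ is not good. By Lemma \ref{lem:field} and the portmanteau theorem, we can choose $\tau>0$ and $K$ so that $\max_z\E^*Y_z\le\delta^{4d}$ for large $n$. Take $r=5\eps$ and $\varrho=\diam\M$. By Lemma \ref{lem:animal}, $\Lambda(Y)\le\delta$ with probability at least $1-C\delta$. We work on this event.

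Consider samples $y,y'$ within $2\eps$ of a good $z$, with rescaled normal coordinates $v,v'$. Call $(y,y')$ \emph{unlikely} if $\xi_z(v')<\max_{v+B_{1/4}}\xi_z-\tau$. Let $\mathcal I$ be the set of pairs that are unlikely for some good $z$.

By the H\"older bound, at least $c_{K,\tau}k$ samples within $\eps/2$ of $y$ have a value of $\xi$ within $\tau/2$ of that maximum. By \eqref{eq:omega}, their weights $\omega$ exceed $\omega(y')$ by a factor of at least $e^{\theta_n\tau/4}$. Each $y$ is near boundedly many $z$, so
\begin{equation}\label{eq:unlikely}
\max_y\sum_{y':(y,y')\in\mathcal I}P(y,y')=o(1).
\end{equation}

Let $\mu_t=u^\alpha_{x,t}P$ and $p_t(y,y')=\mu_t(y)P(y,y')$. For $M\ge2$ and positive $p,p'$,
\[
p'\le Mp+\frac2{\log M}(p'-p)\log\frac{p'}p .
\]
With \eqref{eq:unlikely}, \eqref{eq:apriori} and $A/R\le C$, this gives for $s>0$
\[
\int_s^T\sum_{(y,y')\in\mathcal I}p_t(y',y)\,dt\le M\,o(1)+\frac4{R\log M}\int_s^T\D(\mu_t)\,dt\le M\,o(1)+\frac{C_s}{\log M}.
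\]
As $M$ is arbitrary, the left side is $o(1)$.

Apply Lemma \ref{lem:flat} to $\phi=\min(|\cdot-x|,\diam\M)$, so that $|\tilde\phi-\phi|\le C\delta$. An edge on which $\gr\tilde\phi\ne0$ has both ends within $2\eps$ of a good $z$. If it is longer than $2\delta\eps$, then one of its two orientations is unlikely, because $\xi_z\notin\mathcal C_\tau$. Hence $\int_s^T\!\int\Gamma(\tilde\phi)\,d\mu_t\,dt\le C\delta^2+o(1)$. By \eqref{eq:speed}, \eqref{eq:apriori} and \eqref{eq:equi},
\[
d_W(\mu_t,\delta_x)=\int\phi\,d\mu_t\le Cs^{1/3}+C_s\delta+o(1)
\]
for all $x\in\X$ and $t\le T$. Let $n\to\infty$, then $\delta\to0$, then $s\to0$.

\smallskip
\emph{Necessity.} Pass to a subsequence on which $\kappa_n$ is bounded and $A$ converges in $[1,\infty]$. If $A$ is bounded, Section \ref{sec:conv} gives a non-degenerate diffusion as the limit. Suppose then that $A\to\infty$ and that $u^\alpha_{x,t}$ approximates $\delta_x$ on average.

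By Sard's theorem the range of $V$ contains a non-trivial compact interval of regular values. Let $\phi=g(V)$, where $g$ is smooth, non-decreasing and non-constant, with $g'$ supported in that interval. Then $\psi:=\nabla\phi\cdot\nabla V$ is non-negative and not identically zero, and we may take $\K\subset\OO$ in Lemma \ref{lem:cons}. On edges, $(e^{a\gr V}-1)\gr\phi\ge ca\,\gr V\,\gr\phi$. So \eqref{eq:taylor} gives $\overline\LL\phi\ge c\psi-o(1)$, and hence
\[
\widetilde\LL\phi\ge c\,\psi/W-o(1)W\1_\K .
\]

For each large $n$ choose a regular sample so that $\Xi_n\le C$ and the average error on $[0,1]$ tends to zero. Let $\mu_0$ be uniform on $\X$. Then $\mu_t\to\rho$ uniformly on $[0,1]$, so $\int_0^1\!\int Q\phi\,d\mu_t\,dt\to0$. Also $\int_0^1\D=o(A)$ by \eqref{eq:budget}, and $\int_0^1e(\mu_t)\,dt\le C$ by Proposition \ref{prop:occ}.

Lemma \ref{lem:cons} now gives $\int_0^1\!\int\psi W^{-1}\,d\mu_t\,dt\to0$. Since $\int_0^1\!\int\psi W\,d\mu_t\,dt\le C$, Cauchy--Schwarz yields $\int\psi\rho=0$. This is a contradiction.
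\end{proof}

\subsection{Loss of mobility at critical disorder}

When $\theta_n$ is of order one, short edges receive a larger share of the conductance, because their endpoints tend to have large degree together. We show that this slows the dynamics down where $|\nabla V|$ is small.

\begin{proposition}\label{prop:slow}
If $\lambda_n$ is bounded and $\theta_n\to\theta\in(0,\infty)$, then $u^\alpha_{x,t}$ does not approximate $f^1_{x,t}$ on average.
\end{proposition}

\begin{proof}
\emph{Step 1: good blocks.} For $s>0$, Chebyshev's inequality for oppositely monotone functions of $|v|$ gives
\[
D(s):=\frac{\int v_1^2\,\eta(|v|)e^{s^2\Sigma(v)}\,dv}{\sigma^2\int\eta(|v|)e^{s^2\Sigma(v)}\,dv}<1 .
\]
The inequality is strict because $\Sigma$ is not constant on $B_1$. Fix $D_1<1$ larger than $\max_yD(\theta/\sqrt{\rho(y)})$, and consider the $d\times d$ matrices
\[
H(y)=\int_\M\eta_\eps(|y-y'|)e^{\theta(\xi(y)+\xi(y'))}\Big(\frac{(y'-y)\otimes(y'-y)}{\sigma^2\eps^2}-D_1I\Big)dy' .
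\]
We have $\E e^{s(G(0)+G(v))}=e^{s^2(\Sigma(0)+\Sigma(v))}$. So Lemma \ref{lem:field} gives $\E^*H(y)\le-cI$ and $\E^*|H(y)|^2\le C$, uniformly in $y$, for large $n$. Under $\Prob^*$, values of $H$ at distance more than $4\eps$ are independent. By the variance bound, a block $\Box$ of size $L$ satisfies $\int_\Box H\le0$ outside an event of probability $CL^{-m}$.

Call $\Box$ \emph{good} if $\int_\Box H\le0$ and if, on its $2\eps$-neighborhood,
\[
|\xi|\le K,\qquad|\xi(y)-\xi(y')|\le K(|y-y'|/\eps)^{1/2}.
\]
Fix a small $\delta>0$ and put $r=L\eps/\delta$. Tile each of the fixed charts by blocks of size $L$. For the tiles of one chart with centers in a given ball of radius $\varrho$, let $Y$ indicate those that are not good. The constant in Lemma \ref{lem:animal} depends on $\delta$, but not on $L$, $K$ or the ball. We can thus choose $L$ and then $K$ so that, for every such ball, $\E\Lambda(Y)\le\delta/2$ for large $n$.

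Below, $C_*$ denotes constants that depend on $\delta,L,K$, while $C$ does not depend on them. Neither depends on the ball.

\smallskip
\emph{Step 2: a region of small slope.} The field $\nabla V$ vanishes somewhere but not everywhere. So we can choose $x_0$ with $g:=|\nabla V(x_0)|\in(0,1)$ so small that $C_*g\le\delta$ for the constants $C_*$ that appear below. Choose $t>0$ and $\varrho=4gt$ so small that $\M\cap B(x_0,2\varrho)$ lies in the inner part of one chart, and $|\nabla V-\nabla V(x_0)|\le\delta g$ there. We use the ball $B(x_0,\varrho)$ in Step 1.

Suppose the proposition fails. Then for each large $n$ we can choose a regular sample with $\Lambda(Y)\le\delta$, in such a way that the average error on $[0,t]$ tends to zero. Let $\mu_0$ be uniform on $\X\cap B(x_0,\varrho/4)$. As $\mu_0(x)\le C/(\varrho^mn)$, the solution $\mu_s$ is asymptotic, uniformly on $[0,t]$, to the image of $\mu_0$ under the mean shift flow. This image stays in $B(x_0,3\varrho/4)$.

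Let $\phi$ be the function $(\cdot-x_0)\cdot\nabla V(x_0)/g$ truncated at $\pm\varrho$, and take $\tilde\phi$ from Lemma \ref{lem:flat}. Then $|\tilde\phi-\phi|\le C\delta gt+o(1)$. Following the flow and using \eqref{eq:budget}, we find
\begin{equation}\label{eq:gain}
\int\tilde\phi\,d(\mu_t-\mu_0)\ge(1-C\delta)gt-o(1),\qquad\frac1A\int_0^t\D(\mu_s)\,ds\le(1+\delta)^2g^2t+o(1).
\end{equation}

\smallskip
\emph{Step 3: the mobility.} Consider a tile $\Box$ with center $z\in B(x_0,\varrho)$. If it is not good, then $\Gamma(\tilde\phi)=0$ on it, because $B(z,r/2)$ contains its $\eps$-neighborhood.

If it is good, then on the edges starting in $\Box$ we have $\gr\tilde\phi(x,y)=\nabla\tilde\phi(z)\cdot(y-x)+O(\delta\eps)$. The factor $e^{a(V(x)+V(y))}$ varies over these edges by a ratio of at most $e^{CLg}\le1+C\delta$. Moreover $\omega=(1+o(1))e^{\theta\xi}$ by \eqref{eq:omega}, and the H\"older bound lets us replace sums by integrals as in \eqref{eq:riemann}. Since $|\nabla\tilde\phi(z)|\le1$ and $\int_\Box H\le0$, we obtain for large $n$
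\[
\sum_{x\in\Box}\Gamma(\tilde\phi)\,\pi\le(D_1+C\delta)\,\pi(\Box).
\]

For $\mu=h\pi$, compare $\sqrt h$ with $\langle\sqrt h\rangle_\Box$, first in $L^2(\Gamma(\tilde\phi)\pi)$ and then in $L^2(\pi)$. With \eqref{eq:poinc} and \eqref{eq:bounds} this gives
\begin{align*}
\int_\Box\Gamma(\tilde\phi)\,d\mu&\le(D_1+C\delta)\mu(\Box)+\frac C\delta\sum_{x\in\Box}\big(\sqrt h-\langle\sqrt h\rangle_\Box\big)^2\pi\\
&\le(D_1+C\delta)\mu(\Box)+C_*\sum_{x,y\in\Box}b\,|\gr\sqrt h|^2 .
\end{align*}
The mass of $\mu_s$ outside the tiles under consideration tends to zero, and $1/R\le C/A$. Hence
\[
\int\Gamma(\tilde\phi)\,d\mu_s\le D_1+C\delta+C_*\D(\mu_s)/A+o(1).
\]
Integrate \eqref{eq:speed} over $[0,t]$ using Cauchy--Schwarz, and insert \eqref{eq:gain}. In the limit,
\[
(1-C\delta)^2g^2t^2\le(1+\delta)^2g^2t^2\,(D_1+C\delta+C_*g^2).
\]
Since $C_*g^2\le\delta$ and $D_1<1$, this is false for small $\delta$.
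\end{proof}

\subsection{Sharpness of the threshold}

\begin{proof}[Proof of necessity in Theorem \ref{thm:main}(i)]
If $\kappa_n\not\to0$, pass to a subsequence with $\lambda_n\to\lambda$ and $\theta_n\to\theta$ in $[0,\infty]$, not both zero. Then $\beta_\alpha\to1$, so we must exclude approximation of the mean shift flow on average.

If $\lambda$ or $\theta$ is infinite, the dynamics freeze by (ii), whereas the mean shift flow moves every point of the non-empty open set $\OO$. If $\lambda<\infty$ and $0<\theta<\infty$, Proposition \ref{prop:slow} applies.

If $\theta=0$ and $0<\lambda<\infty$, the limit is the flow of $\mathbf v_\lambda$ by (iii). We have $\sigma^2\lambda|\mathbf v_\lambda|=\Psi(\lambda|\nabla V|)$, where
\[
\Psi(s)=\frac{\int v_1\eta(|v|)e^{sv_1}\,dv}{\int\eta(|v|)e^{sv_1}\,dv}
\]
is bounded and real analytic. So the solutions of $\Psi(s)=\sigma^2s$ are isolated, while the values of $|\nabla V|$ fill a non-trivial interval. Thus $\mathbf v_\lambda\not\equiv\nabla V$, and at some small time the two flows differ on an open set.
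\end{proof}

\end{document}
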